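# Efficient Points and Brown's Property in a Normed Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durier and Michelot described by cones the strictly efficient points and the efficient points of a compact set, in normed spaces having a property due to Brown. Both descriptions are proved here under a strictly weaker assumption, which holds in every space $C(\Omega)$, $\Omega$ compact, and in every $L^1$-predual. In finite dimension, each description is valid for all compact sets if and only if Brown's property holds. In a smooth reflexive space, the weaker assumption is necessary and sufficient for the description of the efficient points of all compact sets.

## INTRODUCTION

Let $A$ be a nonempty subset of a real normed space $X$. A point $y$ *dominates* $x$ if $|a-y|\le|a-x|$ for all $a\in A$, and does so *strictly* if moreover one of these inequalities is strict. The points dominated by no other point form the set $c(A)$ of strictly efficient points. The points strictly dominated by no point form the set $E(A)$ of efficient points.

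For $\delta\ne0$, let $Q_\delta$ be the cone of all $a$ such that $|a-\lambda\delta|>|a|$ for every $\lambda>0$. The main theorem of Durier and Michelot [8, Theorem 2.1] states that, for compact $A$,

$$x\in c(A)\iff \forall\delta\ne0,\quad A\cap(x+Q_\delta)\neq\emptyset,\tag{I}$$

$$x\in E(A)\iff \forall\delta\ne0,\quad A\cap(x+Q_\delta)\neq\emptyset\ \text{ or }\ A\cap(x+\operatorname{int}Q_{-\delta})=\emptyset,\tag{II}$$

provided that $X$ has a property (B) introduced by Brown [4]. Its third assertion, on weak efficiency, needs no assumption on $X$ and will not concern us. One three-dimensional example in [8] shows that (B) cannot simply be deleted.

Related work goes in three directions:

(i) The set $c(A)$ is studied in the geometry of Banach spaces by Beauzamy and Maurey [2].

(ii) In location theory, geometric descriptions of efficiency have been given for constrained problems [5, 12] and for convex criteria in the plane [14].

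(iii) Brown's property, usually called (P), is studied in connection with metric projections and with stability of convex sets [3, 13, 15].

To our knowledge, it has not been determined for which norms (I) and (II) are true, even in dimension three.

We answer this question in every finite dimension, and more generally when the faces of the unit sphere are finite dimensional: each of (I) and (II) holds for all compact sets exactly when (B) holds. The difficulty is that (B) may fail in a single direction, whereas a counterexample to (I) must forbid a move in all directions at once.

In infinite dimension (B) is no longer necessary. We replace it by a weaker property (T), and obtain (I) and (II) in all $L^1$-preduals and in all spaces $C_0(\Omega,Y)$ where $Y$ has (B). No infinite-dimensional space $C(\Omega)$ is covered by the theorem of [8]. In smooth reflexive spaces (T) is also necessary for (II). We do not know whether this is so in every normed space.

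Section 1 contains the definitions and the basic construction. Section 2 gives the main theorem, and shows that a Banach space has (B) exactly when (I) holds in all its linear subspaces. Section 3 treats the classical spaces. Section 4 shows that, in dimension $n$ and under (B), at most $2n$ points of $A$ are needed in (I).

## 1. DEFINITIONS AND PRELIMINARY RESULTS

### 1.1. *Notations*

The dual of $X$ is $X'$, the pairing is $(p,x)$, and $B(a,r)$ is a closed ball. Sets denoted by $A$ are nonempty. For $\delta\neq0$ we put

$$P_\delta=X\setminus Q_\delta=\{a:\exists\lambda>0,\ |a-\lambda\delta|\le|a|\},\qquad R_\delta=\{a:\exists\lambda>0,\ |a-\lambda\delta|<|a|\}.$$

Then $0\notin P_\delta$, $\delta\in R_\delta\subset P_\delta$, and $R_\delta=\operatorname{int}Q_{-\delta}$ by [8, Proposition 1.5]. By convexity, each of the two defining inequalities persists when $\lambda>0$ is decreased.

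If $q$ is a subgradient of the norm at $a$, then

$$|a-y|\ge|a|-(q,y)\quad\text{for all }y.\tag{1.1}$$

The set of points dominating $0$ is the closed convex set

$$K(A)=\{y:|a-y|\le|a|\text{ for all }a\in A\}=\bigcap_{a\in A}B(a,|a|).$$

For $x\in X$, let $L(x)$ be the set of $\eta$ such that $|x+\lambda\eta|\le|x|$ and $|x-\lambda\eta|\le|x|$ for some $\lambda>0$. It is a symmetric convex cone, hence a subspace, and it does not contain $x$ if $x\neq0$. For $\eta\in L(x)$, the convex function $t\mapsto|x-t\eta|$ is constant near $0$. Therefore

$$K(\{x,-x\})\subset L(x),\qquad |x-y|\ge|x|\ \text{ for }y\in L(x).\tag{1.2}$$

We say that $X$ has *finite-dimensional faces* if every $L(x)$ is finite dimensional. This is so whenever the unit sphere contains no infinite-dimensional convex set.

### 1.2. *The Descriptions by Cones*

Let $c_Q(A)$ and $E_Q(A)$ be the sets of points $x$ satisfying the right-hand sides of (I) and (II), respectively.

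DEFINITION 1.1. The space $X$ has property $(D_c)$ if $c(A)=c_Q(A)$ for every compact $A$. It has property $(D_E)$ if $E(A)=E_Q(A)$ for every compact $A$.

Whatever the norm, the descriptions can be wrong only at boundary points.

PROPOSITION 1.1. *For every $X$ and every $A$,*

$$\operatorname{int}c(A)\subset c_Q(A)\subset c(A),\qquad \operatorname{int}E(A)\subset E_Q(A)\subset E(A).$$

*If $A$ is finite, then $c_Q(A)=c(A)$ and $E_Q(A)=E(A)$.*

*Proof.* If $x+\delta\neq x$ dominates $x$, then $A\subset x+P_\delta$. If it does so strictly, $A$ also meets $x+R_\delta$. This gives the two right-hand inclusions.

Suppose that $A\subset x+P_\delta$. By convexity, $x$ dominates $x-t\delta$ for all $t>0$, and strictly so if $A$ meets $x+R_\delta$. This gives the left-hand inclusions. If $A$ is also finite, then $x+\lambda\delta$ dominates $x$ for small $\lambda>0$, strictly if $A$ meets $x+R_\delta$. This gives the last assertion, which is [8, Remark 2.1]. ∎

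DEFINITION 1.2. A *trap* is a compact set $A$ such that $K(A)=\{0\}$ and $A\subset P_\delta$ for some $\delta\ne0$.

PROPOSITION 1.2. (1) *$X$ has $(D_c)$ if and only if it contains no trap.*

(2) *If $A\subset P_\delta$ is a trap, both* (I) *and* (II) *fail for $A\cup\{\delta\}$. Hence $(D_E)$ implies $(D_c)$.*

(3) *If $X$ has $(D_E)$, so does the range $Y$ of any linear projection $\pi$ of norm one.*

*Proof.* (1) The traps are the compact sets with $0\in c(A)\setminus c_Q(A)$, and both $c$ and $c_Q$ commute with translations.

(2) The set $A'=A\cup\{\delta\}$ is a trap contained in $P_\delta$ and meeting $R_\delta$. So $0\in c(A')\subset E(A')$, while $0$ is in neither $c_Q(A')$ nor $E_Q(A')$.

(3) Let $A\subset Y$ be compact and let $x\in Y$ be efficient in $Y$. Since $|a-\pi y|\le|a-y|$ for $a\in A$ and $y\in X$, the point $x$ is efficient in $X$. It thus satisfies the right-hand side of (II) for all nonzero $\delta\in X$, in particular for those in $Y$. ∎

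### 1.3. *Properties* (B) *and* (T)

DEFINITION 1.3. The space $X$ has property (B) if, for every $\delta\ne0$ and $a\in P_\delta$, there is $\alpha>0$ such that $|b-\alpha\delta|\le|b|$ for all $b$ in a neighbourhood of $a$.

In the terminology of [8], this is $(B_\delta)$ for every $\delta\neq0$. It passes to subspaces and makes each $P_\delta$ open. Strictly convex spaces, two-dimensional spaces and finite-dimensional polyhedral spaces have it [8, Theorem 1.1].

DEFINITION 1.4. The space $X$ has property (T) if, for every $\delta\ne0$, every compact $A\subset P_\delta$ and every $\varepsilon>0$, there are $\eta\in X$ and $\lambda>0$ with $|\eta-\delta|\le\varepsilon$ and $\lambda\eta\in K(A)$.

Thus $\delta$ is only required to be tangent to $K(A)$ at $0$, in the spirit of Abadie's constraint qualification [1].

LEMMA 1.1. *If $X$ fails* (B)*, there are $x\neq0$, a nonzero $\delta_0\in L(x)$, and a sequence $x_n\to x$ with $x_n\in\operatorname{int}Q_{\delta_0}$.*

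*Proof.* After rescaling a direction in which (B) fails, we have $\delta_0\neq0$, a point $a$ with $|a-\delta_0|\le|a|$, and points $a_n\to a$ with $|a_n-\delta_0/n|>|a_n|$. The convex function $t\mapsto|a_n-t\delta_0|$ is strictly increasing on $[1/n,\infty)$. Hence $t\mapsto|a-t\delta_0|$ is nondecreasing on $[0,\infty)$, and so constant on $[0,1]$.

Put $x=a-\delta_0/2$ and $x_n=a_n-\delta_0/2$ for $n\ge3$. Then $\delta_0\in L(x)$, which forces $x\ne0$. Moreover $|x_n+(\frac12-\frac1n)\delta_0|<|x_n|$, so $x_n\in R_{-\delta_0}=\operatorname{int}Q_{\delta_0}$. ∎

### 1.4. *Construction of a Trap*

The next lemma says that finitely many points of $P_\delta$ can forbid a whole closed halfspace of directions. It is essential that this halfspace is given by an inner product independent of $\delta$. The inner product is an average of squared gradients of the norm, as for the ellipsoid of Lutwak, Yang and Zhang [11].

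LEMMA 1.2. *Every finite-dimensional normed space $L\neq\{0\}$ carries an inner product $\langle\cdot,\cdot\rangle$ with the following property. For each nonzero $\delta\in L$ there is a finite set $F\subset L\cap P_\delta$ such that*

$$y\in L\cap K(F)\ \text{ and }\ \langle y,\delta\rangle\le0\quad\Longrightarrow\quad y=0.$$

*Proof.* Choose a dense sequence $(s_k)$ in $L$ of points where the norm of $L$ is differentiable, and let $q_k\in L'$ be the gradient at $s_k$. Then $q_k$ has norm one, $(q_k,s_k)=|s_k|$, and the gradient at $-s_k$ is $-q_k$. Put

$$\langle y,y'\rangle=\sum_{k\ge1}2^{-k}(q_k,y)(q_k,y').$$

For $y\ne0$, let $U_y=\{v\in L:|v-y|<|y|/2\}$. If $s_k\in U_y$, then

$$(q_k,y)\ge|s_k|-|s_k-y|>0.\tag{1.3}$$

So the form is positive definite.

Fix $\delta\ne0$, and let $y\neq0$ satisfy $\langle y,\delta\rangle\le0$. We claim that there is a point of differentiability $s\in L\cap P_\delta$ whose gradient $q$ satisfies $(q,y)<0$.

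Suppose first that $(q_k,y)(q_k,\delta)<0$ for some $k$. At one of the points $s=\pm s_k$, the gradient satisfies $(q,\delta)>0>(q,y)$. Then $s\in R_\delta$, and the claim holds.

Otherwise all these products are nonnegative, and therefore zero. By (1.3), $(q_k,\delta)=0$ whenever $s_k\in U_y$. By (1.1) and density, $|v+t\delta|\ge|v|$ for all $v\in U_y$ and all real $t$. Exchanging the two points, we get $|v+t\delta|=|v|$ when both lie in $U_y$. Take $s_k\in U_y$ and $s=-s_k$. Then $|s-\lambda\delta|=|s|$ for small $\lambda>0$, and $(-q_k,y)<0$. The claim is proved.

The compact set $\{y\in L:|y|=1,\ \langle y,\delta\rangle\le0\}$ is thus covered by finitely many open halfspaces $\{(q,\cdot)<0\}$ of this kind. Let $F$ consist of the corresponding points $s$. If $y\ne0$ and $\langle y,\delta\rangle\le0$, then (1.1) gives $|s-y|>|s|$ for some $s\in F$. ∎

We now turn a failure of (B) into a trap, whose direction may differ from $\delta_0$. The starting point is the link, known from [3, 4], between (B) and the continuity of sets of best approximations.

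PROPOSITION 1.3. *Suppose that $L=L(x)$ is finite dimensional, that $\delta_0\in L$ is nonzero, and that $x_n\to x$ with $x_n\in Q_{\delta_0}$. Then there are $\delta\ne0$, a finite set $A_\infty\subset P_\delta$ containing $\delta$, and a sequence $(a_n)$ in $P_\delta$ converging to a point of $A_\infty$, such that each set*

$$A_m=A_\infty\cup\{a_n:n\ge m\}$$

*is a trap.*

*Proof.* Let $M_n$ and $M$ be the sets of minimizers on $L$ of $y\mapsto|x_n-y|$ and $y\mapsto|x-y|$. They are nonempty, compact, convex and uniformly bounded. By (1.2), $M=\{y\in L:|x-y|\le|x|\}$. This convex set is absorbing in $L$, so it is a neighbourhood of $0$ in $L$.

By Blaschke's selection theorem, we may assume that $M_n$ converges in the Hausdorff metric to a compact convex set $M_\infty$. By continuity, $M_\infty\subset M$.

We have $M_\infty\ne M$. Otherwise the support functions of the $M_n$ would converge to that of $M$ uniformly on the unit sphere of $L'$, and $M_n$ would be a neighbourhood of $0$ in $L$ for large $n$. This would give $|x_n-\lambda\delta_0|=|x_n|$ for small $\lambda$, contrary to $x_n\in Q_{\delta_0}$.

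*Choice of the direction.* Equip $L$ with the inner product of Lemma 1.2. Take $u\in M\setminus M_\infty$, let $w$ be the point of $M_\infty$ nearest to $u$ for this inner product, and put $\delta=u-w$ and $z=x-w$. Then

$$\langle y,\delta\rangle\le0\quad\text{for all }y\in M_\infty-w.\tag{1.4}$$

Since $|z-\delta|=|x-u|=|x|=|z|$, we have $z\in P_\delta$. Since $\delta\in L$, we have $\pm x\in P_\delta$. With $F$ given by Lemma 1.2 for this $\delta$, put

$$A_\infty=F\cup\{x,-x,z,\delta\}\subset P_\delta.$$

*Choice of the sequence.* Take $w_n\in M_n$ with $w_n\to w$, and put $z_n=x_n-w_n$. Then $z_n\to z$, the point $z_n$ has least norm in $z_n+L$, and

$$\{y\in L:|z_n-y|\le|z_n|\}=M_n-w_n.$$

For $\varepsilon>0$ we have $|z_n|\le|z_n+\varepsilon\delta|$, so $z_n+\varepsilon\delta\in P_\delta$. For fixed $n$, the sets

$$N_n(\varepsilon)=\{y\in L:|z_n+\varepsilon\delta-y|\le|z_n+\varepsilon\delta|\},\qquad0<\varepsilon\le1,$$

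are uniformly bounded, and every limit of points of $N_n(\varepsilon)$ as $\varepsilon\to0$ lies in $M_n-w_n$. By compactness, there is $\varepsilon_n\in(0,1/n)$ such that every point of $N_n(\varepsilon_n)$ is within $1/n$ of $M_n-w_n$. Put $a_n=z_n+\varepsilon_n\delta$. Then $a_n\to z$, so $A_m$ is a compact subset of $P_\delta$.

*Conclusion.* Let $y\in K(A_m)$. The points $\pm x$ force $y\in L$, by (1.2). The points $a_n$ then force $y\in N_n(\varepsilon_n)$ for all $n\ge m$, whence $y\in M_\infty-w$. By (1.4), $\langle y,\delta\rangle\le0$. Since $y\in K(F)$, we get $y=0$. ∎

## 2. VALIDITY OF THE DESCRIPTIONS BY CONES

THEOREM 2.1. *Let $X$ be a normed space.*

(1) *We have* $(\mathrm B)\Rightarrow(\mathrm T)\Rightarrow(D_E)\Rightarrow(D_c)$. *In particular, under* (T)*, both* (I) *and* (II) *hold for every compact set.*

(2) *If $X$ is finite dimensional, or more generally has finite-dimensional faces, these four properties are equivalent. When they fail, both* (I) *and* (II) *fail for a set consisting of a convergent sequence and its limit.*

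(3) *If $X$ is smooth and reflexive,* (T) *and $(D_E)$ are equivalent.*

*Proof.* (1) Assume (B), and let $A\subset P_\delta$ be compact. Cover $A$ by finitely many of the neighbourhoods in Definition 1.3 and take the least $\alpha$. Then $\alpha\delta\in K(A)$, as in [8, Proposition 1.8]. So (T) holds with $\eta=\delta$.

Assume (T), and let $A$ be compact with $0\notin E_Q(A)$. There are $\delta\ne0$, $a_0\in A$ and $\mu>0$ such that $A\subset P_\delta$ and $|a_0-\mu\delta|<|a_0|$. By (T), there are $\eta$ and $\lambda>0$ such that $\lambda\eta\in K(A)$, with $\eta$ so close to $\delta$ that $|a_0-\mu\eta|<|a_0|$. Then $\min(\lambda,\mu)\eta$ strictly dominates $0$. By translation and Proposition 1.1, $(D_E)$ holds. The last implication is Proposition 1.2(2).

(2) If (B) fails, Lemma 1.1 and Proposition 1.3 give a trap $A_m\subset P_\delta$ containing $\delta$. It has the required form, and Proposition 1.2(2) applies.

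(3) Suppose that (T) fails for $\delta$ and a compact set $A\subset P_\delta$. Then $\delta$ is outside the closed convex cone generated by $K(A)$. So there is $p\in X'$ with $(p,\delta)>0$ and $p\le0$ on $K(A)$.

Let $(a_k)$ be a dense sequence in $A$, and let $q_k$ be the Gâteaux derivative of the norm at $a_k\neq0$. Choose $\theta>0$ so small that

$$f=p-\theta\sum_{k\ge1}2^{-k}q_k$$

satisfies $(f,\delta)>0$. By reflexivity, $f$ attains its norm at a unit vector $s$. By smoothness, the derivative of the norm at $s$ is a positive multiple of $f$, so $s\in R_\delta$. Hence $0\notin E_Q(A')$, where $A'=A\cup\{s\}$.

Let $y\in K(A')$. By (1.1), the numbers $(f,y)$ and $(q_k,y)$ are nonnegative. As

$$(f,y)+\theta\sum_k2^{-k}(q_k,y)=(p,y)\le0,$$

they all vanish. By (1.1) and density, $|a-y|\ge|a|$ for every $a\in A'$. Thus $0\in E(A')$, and $(D_E)$ fails. ∎

Call $c$ *stable* if $x\in c(A)$ whenever $x_m\in c(A_m)$, $x_m\to x$, and the compact sets $A_m$ converge to the compact set $A$ in the Hausdorff metric. Stability of $E$ is defined in the same way.

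COROLLARY 2.1. *If $X$ has finite-dimensional faces, then stability of $c$, stability of $E$ and property* (B) *are equivalent.*

*Proof.* Under (B), the sets $P_\delta$ and $R_\delta$ are open. So the conditions $A-x\subset P_\delta$ and $(A-x)\cap R_\delta\ne\emptyset$ are open in the pair $(A,x)$, and stability follows from (I) and (II).

If (B) fails, take the sets of Proposition 1.3. Then $A_m\to A_\infty$ and $0\in c(A_m)\subset E(A_m)$. But $A_\infty$ is a finite subset of $P_\delta$ meeting $R_\delta$. By Proposition 1.1, $0\notin E(A_\infty)$, and hence $0\notin c(A_\infty)$. ∎

In a Banach space, the restriction on faces can be removed if all subspaces are taken into account.

THEOREM 2.2. *For a Banach space $X$, the following are equivalent:*

(i) *$X$ has* (B)*;*

(ii) *every linear subspace of $X$, closed or not, has $(D_E)$;*

(iii) *every linear subspace of $X$ of finite or countable dimension has $(D_c)$.*

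*Proof.* Since (B) passes to subspaces, Theorem 2.1 gives (i) ⇒ (ii) ⇒ (iii). Assume (iii), and suppose that (B) fails. Take $x$, $\delta_0$, $x_n$ from Lemma 1.1 and put $L=L(x)$.

*First case: $L$ has infinite algebraic codimension.* A proper subspace has empty interior. We can therefore choose successively $x_n'\in\operatorname{int}Q_{\delta_0}$, with $|x_n'-x_n|<1/n$, outside the span of $L$, $x$ and the points already chosen. Let $Y$ be the span of $\delta_0$, $x$ and the $x_n'$. Since $x\notin L$, we have $Y\cap L=\mathbb R\delta_0$. Proposition 1.3, applied in $Y$, gives a trap in $Y$, contrary to (iii).

*Second case: $X=L+Z$ with $Z$ finite dimensional and $x\in Z$.* Let $B_Z$ be the unit ball of $Z$, and put

$$C_k=\{y\in X:|v\pm y|\le|v|\text{ for both signs and all }v\in Z\text{ with }|v-x|\le1/k\}.$$

These sets are closed, convex, symmetric and increasing in $k$. For $v$ as in the definition, convexity gives

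$$|v+y|=|v|\quad\text{for all }y\in C_k.\tag{2.1}$$

Let $\eta\in L$ be nonzero. By (iii) and Theorem 2.1(2), the space $Z+\mathbb R\eta$ has (B). Applying this at $x$ in the directions $\pm\eta$, we see that a positive multiple of $\eta$ lies in some $C_k$. Hence $X=\bigcup_k k(C_k+B_Z)$.

The sets $C_k+B_Z$ are closed, because $B_Z$ is compact, and they are convex and symmetric. By Baire's theorem they are neighbourhoods of $0$ for all large $k$. Fix such a $k$, large enough that $2\alpha\delta_0\in C_k$ for some $\alpha>0$.

For large $n$ we have $x_n-x\in\frac1{2k}(C_k+B_Z)$. So $x_n=v+y$ with $v\in Z$, $|v-x|\le1/k$ and $y\in\frac12C_k$. Both $y$ and $y-\alpha\delta_0$ lie in $C_k$, and (2.1) gives $|x_n-\alpha\delta_0|=|x_n|$. This contradicts $x_n\in Q_{\delta_0}$. ∎

### *Counterexamples*

(1) Let $Y_0$ be $\mathbb R^3$ with the norm $(\xi_1^2+\xi_2^2)^{1/2}+|\xi_3|$, which adds horizontal and vertical travel. Put $x=(1,0,1)$, $\delta=(1,0,-1)$, $a_t=(1,t,-t^3)$ and

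$$A=\{x,-x,\delta\}\cup\{a_t:0\le t\le1\}.$$

Here $L(x)=\mathbb R\delta$. Also $|a_0-\delta|=|a_0|$, and $|a_t-t^3\delta|<|a_t|$ for $0<t\le1$. So $A\subset P_\delta$, and the points $\pm x$, $\delta$ force $K(A)\subset\mathbb R_+\delta$. For fixed $\lambda\in(0,1)$, as $t\to0^+$,

$$|a_t-\lambda\delta|-|a_t|=\frac{\lambda t^2}{2(1-\lambda)}+O(t^3).$$

Thus $\lambda\delta\notin K(A)$. As $K(A)$ is convex, $A$ is a trap.

(2) The assumption on faces in Theorem 2.1(2) is needed even for $(D_c)\Rightarrow(D_E)$. Let $X=Y_0\times c_0$ with the maximum of the two norms. By Proposition 1.2, $X$ fails $(D_E)$.

Let $A\subset X$ be compact with $r=\min_{a\in A}|a|>0$. For some $j$, the $j$th coordinate in $c_0$ has modulus at most $r/2$ on all of $A$. Then $(0,\frac r2e_j)\in K(A)$. So $X$ contains no trap, and has $(D_c)$.

## 3. PROPERTY (T) IN THE CLASSICAL SPACES

### 3.1. *Two Classes of Spaces with Property* (T)

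An $L^1$-*predual* is a real Banach space whose dual is isometric to a space $L^1(\mu)$. Examples are $C(\Omega)$ for $\Omega$ compact, $L^\infty(\mu)$, and the space of continuous affine functions on a Choquet simplex. We use the following theorem of Lindenstrauss [10, Theorems 4.5 and 6.1]: *in an $L^1$-predual, pairwise intersecting closed balls whose centres form a relatively compact set have a common point.*

For $\Omega$ locally compact Hausdorff, $C_0(\Omega,Y)$ is the space of continuous maps from $\Omega$ to $Y$ vanishing at infinity, with the supremum norm $\|\cdot\|$.

THEOREM 3.1. *Property* (T) *holds, and hence* (I) *and* (II) *hold for every compact set, in the following spaces:*

(1) *every $L^1$-predual;*

(2) *$C_0(\Omega,Y)$, for every normed space $Y$ with* (B)*.*

*Proof.* Let $A\subset P_\delta$ be compact and let $\varepsilon>0$. We may suppose that $\varepsilon$ is less than the norm of $\delta$.

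(1) For $\lambda>0$, the sets $\{a:|a-\lambda\delta|<|a|+\lambda\varepsilon\}$ are open and cover $A$. By convexity they increase as $\lambda$ decreases, so one of them contains $A$. For this $\lambda$, the ball $B(\lambda\delta,\lambda\varepsilon)$ meets each ball $B(a,|a|)$, $a\in A$. The latter balls all contain $0$. By Lindenstrauss's theorem the whole family has a common point $\lambda\eta$. Then $|\eta-\delta|\le\varepsilon$ and $\lambda\eta\in K(A)$.

(2) Fix $t$ in the compact set $\Omega_\varepsilon=\{t:|\delta(t)|\ge\varepsilon\}$. For each $a\in A$ there is $\alpha>0$ such that

$$|b(s)-\alpha\delta(t)|\le\|b\|\tag{3.1}$$

for all $(b,s)$ near $(a,t)$. If $|a(t)|<\|a\|$, this follows from continuity. If $|a(t)|=\|a\|$, then for some $\lambda>0$

$$|a(t)-\lambda\delta(t)|\le\|a-\lambda\delta\|\le|a(t)|.$$

So $a(t)\in P_{\delta(t)}$ in $Y$, and (B) gives $|b(s)-\alpha\delta(t)|\le|b(s)|$ near $(a,t)$.

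Inequality (3.1) persists when $\alpha$ is decreased. Since $A$ is compact, there are $\alpha_t>0$ and an open neighbourhood $V_t$ of $t$ such that (3.1) holds for all $b\in A$, $s\in V_t$ and $0\le\alpha\le\alpha_t$. Shrink $V_t$ so that $|\delta(s)-\delta(t)|\le\varepsilon$ on it.

Cover $\Omega_\varepsilon$ by $V_{t_1},\dots,V_{t_m}$. Take continuous functions $\varphi_i\ge0$ with compact support in $V_{t_i}$, whose sum is at most $1$ everywhere and equals $1$ on $\Omega_\varepsilon$. Put

$$\eta(s)=\sum_i\varphi_i(s)\delta(t_i),\qquad\lambda=\min_i\alpha_{t_i}.$$

For $a\in A$, the vector $a(s)-\lambda\eta(s)$ is a convex combination of $a(s)$ and of the vectors $a(s)-\lambda\delta(t_i)$ with $s\in V_{t_i}$. Hence $\lambda\eta\in K(A)$. Finally,

$$\delta(s)-\eta(s)=\sum_i\varphi_i(s)\bigl(\delta(s)-\delta(t_i)\bigr)+\Bigl(1-\sum_i\varphi_i(s)\Bigr)\delta(s)$$

has norm at most $\varepsilon$ for every $s$. ∎

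*Remark 3.1.* Property (T) is strictly weaker than (B), because $C(\Omega)$ fails (B) for every infinite compact Hausdorff space $\Omega$ (compare [3]). Indeed, Urysohn functions on a sequence of disjoint open sets give a continuous $h:\Omega\to[0,1]$ and points $t_n$ with $0<h(t_n)\to0$. Put $\delta=-h$, $a=1-h$ and $a_n=\min(1,a+h(t_n))$. Then $a\in P_\delta$ and $a_n\to a$, while

$$\|a_n-\lambda\delta\|\ge1+\lambda h(t_n)>1=\|a_n\|\quad\text{for all }\lambda>0.$$

### 3.2. *Spaces of Integrable Functions*

PROPOSITION 3.1. *A real space $L^1(\mu)$ has $(D_E)$ if and only if it is finite dimensional.*

*Proof.* In finite dimension the space is polyhedral and has (B). Otherwise it contains a sequence of disjointly supported unit vectors $f_i$, and $g\mapsto\sum_i(\int g\operatorname{sgn}f_i\,d\mu)f_i$ is a projection of norm one onto an isometric copy of $l^1$. By Proposition 1.2, it suffices to find a trap in $l^1$.

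Index the coordinates by pairs $(i,j)$, with $i\ge1$ and $j\in\{1,2\}$. The two coordinates with a given $i$ form the $i$th block. Put $\delta(i,j)=2^{-i}$, and let $\Sigma$ be the set of families of signs $\sigma(i,j)=\pm1$ with $(\sigma,\delta)=0$. This set is symmetric, and compact in the product topology. So the set $A_0$ of coordinatewise products $\sigma\delta$, $\sigma\in\Sigma$, is compact in $l^1$. It lies in $P_\delta$, since $|\sigma\delta-\delta|=|\delta|-(\sigma,\delta)=|\sigma\delta|$.

Let $y\in K(A_0)$. As $\sigma$ is a subgradient at $\sigma\delta$, (1.1) and symmetry give $(\sigma,y)=0$ for all $\sigma\in\Sigma$. Let $\sigma^0$ have signs $(+,-)$ in every block. Reversing its $i$th block shows that $y(i,1)=y(i,2)$; call this value $y_i$. Next take signs $(+,-)$ in the blocks before the $n$th, $(+,+)$ in the $n$th and $(-,-)$ in the later ones. This gives $y_n=\sum_{i>n}y_i$, whence $y_n=2y_{n+1}$. Thus $K(A_0)\subset\mathbb R\delta$.

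Let $a_n$ be $\sigma^0\delta$ with its $n$th block divided by $n$. Then $a_n\to\sigma^0\delta$, and

$$|a_n-\lambda\delta|=2^{1-n}\max(1/n,|\lambda|)+\sum_{i\ne n}2^{1-i}\max(1,|\lambda|).$$

This is at most $|a_n|$ exactly when $|\lambda|\le1/n$. Hence $A_0\cup\{a_n:n\ge1\}$ is a trap. ∎

### 3.3. *Algebras of Operators*

PROPOSITION 3.2. *A complex $C^*$-algebra, regarded as a real normed space, has $(D_E)$ if and only if it is commutative.*

*Proof.* A commutative $C^*$-algebra is a space $C_0(\Omega,\mathbb C)$, and Theorem 3.1(2) applies.

The algebra $M_2(\mathbb C)$ contains $Y_0$ isometrically, through the matrices with rows $(\xi_3+\xi_1,\xi_2)$ and $(\xi_2,\xi_3-\xi_1)$. So it fails (B), and by Theorem 2.1(2) it fails $(D_E)$.

By a theorem of Kaplansky [7, 2.12.21], a noncommutative $C^*$-algebra contains an element $u$ of norm one with $u^2=0$. In the universal representation, let $u=vk$ be the polar decomposition and let $H_0$ be the closure of the range of $k$. Then $H_0\perp vH_0$, and there is a unit vector $\xi$ with $k\xi=\xi$. For $m\in M_2(\mathbb C)$, put

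$$j(m)=m_{11}k+m_{12}u^*+m_{21}u+m_{22}(uu^*)^{1/2}.$$

This operator acts as $m\otimes k$ on $H_0\oplus vH_0$ and vanishes on the orthogonal complement, so $j$ is an isometry. Compression to the span of $\xi$ and $v\xi$ is a contractive left inverse of $j$. Hence the range of $j$ is the range of a projection of norm one, and Proposition 1.2(3) applies. ∎

## 4. REDUCTION TO FINITE SUBSETS

In finite dimension the conclusion of (I) can be strengthened: a single subset of $A$ with boundedly many points meets all the cones $x+Q_\delta$. Reductions of this type for finitely many criteria are studied in [9]. For finite $A$, the result below follows directly from Steinitz's theorem (see [6]): *if finitely many closed halfspaces of $\mathbb R^n$, bounded by hyperplanes through $0$, have intersection $\{0\}$, then so do at most $2n$ of them.* For infinite $A$, its truth depends on the norm.

THEOREM 4.1. *If $X$ has finite dimension $n\geq1$, the following are equivalent:*

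(i) *$X$ has* (B)*;*

(ii) *for every compact $A$ and every $x\in c(A)$, some subset of $A$ with at most $2n$ points meets $x+Q_\delta$ for every $\delta\ne0$;*

(iii) *for every compact $A$, the set $c(A)$ is the union of the sets $c(F)$ with $F\subset A$ finite and nonempty.*

*Proof.* By Proposition 1.1 and the monotonicity of $c$, (ii) implies (iii). Likewise (iii) implies $(D_c)$, since $c(F)=c_Q(F)\subset c_Q(A)$. By Theorem 2.1(2), it therefore implies (i).

Assume (i), and take $x=0$. Let $\Gamma(a)$ be the convex cone generated by $B(a,|a|)$. A nonzero $\delta$ lies in $\Gamma(a)$ exactly when $a\in P_\delta$. Write $\Gamma(F)=\bigcap_{a\in F}\Gamma(a)$. Suppose that, for every nonempty $H\subset A$ with at most $2n$ points, $\Gamma(H)$ contains a nonzero vector $y_H$. We must show that $0\notin c(A)$.

First let $F\subset A$ be finite and nonempty. For $a\in F$, the vectors $y_H$ with $a\in H\subset F$ generate a polyhedral cone contained in $\Gamma(a)$. Write each of these cones as a finite intersection of closed halfspaces bounded by hyperplanes through $0$. Any $2n$ or fewer of the halfspaces contain a common $y_H$. By Steinitz's theorem, $\Gamma(F)\ne\{0\}$.

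Choose a finite nonempty $F_0\subset A$ for which the span $N$ of $\Gamma(F_0)$ has least dimension. Then $N\ne\{0\}$. For every finite $F$ with $F_0\subset F\subset A$, the cone $\Gamma(F)$ spans $N$, and so has interior points in $N$.

Let $G$ be the set of unit functionals $p\in N'$ that are nonnegative on $\Gamma(a)\cap N$ for some $a\in A$. This set is compact. Indeed, let $p_j\to p$, where the associated points $a_j$ may be assumed to converge to $a\in A$. By (B), each $\eta\in\Gamma(a)\cap N$ lies in $\Gamma(a_j)$ for large $j$, so $(p,\eta)\ge0$.

If $p_1,\dots,p_m\in G$ are associated with $a_1,\dots,a_m$, they are all positive at a point interior in $N$ to $\Gamma(F_0\cup\{a_1,\dots,a_m\})$. So $0$ is not in the convex hull of $G$, which is compact. Hence there is a nonzero $\delta\in N$ with $(p,\delta)>0$ for all $p\in G$. If $G$ is empty, any nonzero $\delta\in N$ will do.

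If $\delta\notin\Gamma(a)$ for some $a\in A$, separation in $N$ gives $p\in G$ with $(p,\delta)\le0$, which is impossible. Thus $A\subset P_\delta$, and $0\notin c(A)$ by Theorem 2.1(1). ∎

*Remark 4.1.* The number $2n$ cannot be lowered. In $\mathbb R^n$ with the $l^\infty$-norm, $0$ is strictly efficient for $A=\{\pm e_1,\dots,\pm e_n\}$. If one point $a$ is removed from $A$, then $-a$ dominates $0$.

## REFERENCES

1. J. Abadie, On the Kuhn–Tucker theorem, *in* "Nonlinear Programming" (J. Abadie, Ed.), North-Holland, Amsterdam, 1967.
2. B. Beauzamy and B. Maurey, Points minimaux et ensembles optimaux dans les espaces de Banach, *J. Funct. Anal.* **24** (1977), 107–139.
3. J. Blatter, P. D. Morris, and D. E. Wulbert, Continuity of the set-valued metric projection, *Math. Ann.* **178** (1968), 12–24.
4. A. L. Brown, Best $n$-dimensional approximation to sets of functions, *Proc. London Math. Soc. (3)* **14** (1964), 577–594.
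5. E. Carrizosa and F. Plastria, A characterization of efficient points in constrained location problems with regional demand, *Oper. Res. Lett.* **19** (1996), 129–134.
6. L. Danzer, B. Grünbaum, and V. Klee, Helly's theorem and its relatives, *in* "Convexity," Proc. Sympos. Pure Math., Vol. 7, Amer. Math. Soc., Providence, 1963.
7. J. Dixmier, "$C^*$-Algebras," North-Holland, Amsterdam, 1977.
8. R. Durier and C. Michelot, Sets of efficient points in a normed space, *J. Math. Anal. Appl.* **117** (1986), 506–528.
9. M. Ehrgott and S. Nickel, On the number of criteria needed to decide Pareto optimality, *Math. Methods Oper. Res.* **55** (2002), 329–345.
10. J. Lindenstrauss, Extension of compact operators, *Mem. Amer. Math. Soc.* **48** (1964).
11. E. Lutwak, D. Yang, and G. Zhang, A new ellipsoid associated with convex bodies, *Duke Math. J.* **104** (2000), 375–390.
12. M. Ndiaye and C. Michelot, Efficiency in constrained continuous location, *European J. Oper. Res.* **104** (1998), 288–298.
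13. J. Reif, (P)-sets, quasipolyhedra and stability, *Comment. Math. Univ. Carolin.* **20** (1979), 757–763.
14. A. M. Rodríguez-Chía and J. Puerto, Geometrical description of the weakly efficient solution set for multicriteria location problems, *Ann. Oper. Res.* **111** (2002), 181–196.
15. R. Wegmann, Some properties of the peak-set-mapping, *J. Approx. Theory* **8** (1973), 262–284.
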